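# Asymptotics of the maximum likelihood estimator for null recurrent hidden Markov models

Claude

*Autonomous unpublished manuscript*

We study the maximum likelihood estimator for a hidden Markov model on a general state space whose hidden chain is recurrent but need not have a stationary probability distribution. No moment or regular variation condition is placed on the return times. We assume instead that an excursion of the chain has a score with finite moments and produces few observations in a given set. For identifiable models the estimator is strongly consistent. If the information matrix is invertible, the estimator is asymptotically normal after multiplication by the square root of the number of observations in that set, and the likelihood ratio statistic has its usual chi-square limit. For a hidden random walk with a local drift, the rate is $n^{1/4}$ on the line and $(\log n)^{1/2}$ in the plane. In the null recurrent case, nuisance parameters such as noise variances can be estimated at no asymptotic cost.

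*Keywords:* asymptotic mixed normality; consistency; hidden Markov models; maximum likelihood estimation; null recurrence; regeneration

## 1. Introduction

Many signals that are observed through noise have no equilibrium distribution. A stochastic trend, the position of a diffusing particle and the length of a critical queue are examples. Such a chain may return to a bounded region infinitely often while spending a vanishing fraction of its time there.

Likelihood theory for hidden Markov models has been built on the existence of an equilibrium. Finite hidden state spaces were treated by Baum and Petrie (1966), Leroux (1992) and Bickel *et al.* (1998). For transition densities bounded above and below, Jensen and Petersen (1999) obtained asymptotic normality, and Douc and Matias (2001) proved both consistency and asymptotic normality from an arbitrary initial distribution; see also Douc *et al.* (2004). Douc *et al.* (2011) extended consistency to non-compact state spaces, assuming that the true chain is positive Harris recurrent. The recent work of Huang *et al.* (2026) again rests on the ergodicity of an extended Markov chain. Integrated hidden signals have been studied in linear Gaussian models, where the Kalman filter is available (Chang *et al.* 2009).

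When a null recurrent process is observed directly, the information grows at a random sublinear rate and the limit laws are mixed normal. We refer to Höpfner *et al.* (1990), Park and Phillips (2001) and Höpfner and Kutoyants (2003), and to Chen (2000) for the underlying limit theory. We know of no counterpart of these results for general hidden chains.

This paper extends the consistency and asymptotic normality theorems of Douc and Matias (2001) to recurrent hidden chains, positive or null. Let $N_n$ be the number of the first $n$ observations that fall in a suitable set $\mathbf B$. We prove that the maximum likelihood estimator $\hat\theta_n$ is strongly consistent (Theorem 1), and that

$$N_n^{1/2}(\hat\theta_n-\theta^*)\to N(0,I^{-1}),\qquad 2\{l_n(\hat\theta_n)-l_n(\theta^*)\}\to\chi^2_p$$

weakly (Theorem 2). This holds even if no deterministic normalization of $N_n$ has a limit law. We also show that, under null recurrence, the limit is unchanged when nuisance parameters acting at every time step are replaced by root-$n$ consistent estimates (Theorem 3). In ergodic models this is generally false. Our regularity conditions and those of Douc and Matias are not nested: Theorems 1 and 2 need only one derivative, but they need score moments of order greater than $2p$ under every parameter value.

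We use no rate of forgetting for the filter. The chain is cut into independent cycles by the splitting method of Nummelin (1978) and Athreya and Ney (1978), and the observed likelihood is viewed as a conditional expectation of the complete one, as in Le Cam and Yang (1988). The main step is a central limit theorem for the complete score given the observations. It is obtained by exchanging pieces of two conditionally independent hidden paths. This device, and the insertion argument that accompanies it, are borrowed from statistical mechanics (Burton and Keane 1989; van den Berg 1993; Sheffield 2005). The role of positive observation densities in the ergodicity of the conditioned chain was identified by van Handel (2009). Our global bounds combine the method of Ibragimov and Has'minskii (1981) with tests of the kind used by Douc *et al.* (2011).

Section 2 introduces the cycles, proves consistency and gives examples. Section 3 deals with asymptotic normality and with nuisance parameters. The longer proofs are in the appendices.

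## 2. Consistency of the maximum likelihood estimator

Let $\mathcal X$ and $\mathcal Y$ be standard Borel spaces with $\sigma$-finite measures $\gamma$ and $\nu$. The hidden chain $\{X_t\}_{t\ge0}$ has transition density $q_\theta(x,x')$ with respect to $\gamma$. Given the chain, the observations $\{Y_t\}_{t\ge1}$ are independent, with densities $g_\theta(\cdot|X_t)$ with respect to $\nu$. The parameter set $\Theta\subset\mathbb R^p$ is compact and convex, and the true value $\theta^*$ is an interior point.

Write $P_{\theta,\pi}$ for the law of the process when $X_0\sim\pi$, and $P_{\theta,x}$ when $X_0=x$. The data follow $P^*=P_{\theta^*,\pi^*}$, where $\pi^*$ is arbitrary and unknown. The user chooses an initial law $\zeta$ and takes for $\hat\theta_n$ a maximizer over $\Theta$ of

$$l_n(\theta)=\log\int\zeta(dx_0)\prod_{t=1}^nq_\theta(x_{t-1},x_t)\,g_\theta(Y_t|x_t)\,\gamma(dx_t).$$

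We put $P_\theta=P_{\theta,\zeta}$, $P=P_{\theta^*}$ and $\mathcal F_n=\sigma(Y_1,\dots,Y_n)$ for $n\le\infty$. The letters $C$ and $c$ denote positive constants that may change from line to line.

**Assumption 1.** There are a measurable set $\mathbf K\subset\mathcal X$, a number $\epsilon>0$ and a probability density $\mu$ with $\int_{\mathbf K}\mu\,d\gamma>0$ such that

$$q_\theta(x,x')\ge2\epsilon\mu(x')\qquad\text{for all }\theta\in\Theta,\ x\in\mathbf K,\ x'\in\mathcal X.$$

The time $\sigma=\min\{t\ge1:X_t\in\mathbf K\}$ is $P_{\theta,x}$-a.s. finite for all $\theta$ and $x$.

**Assumption 2.** For all $(x,y)$, the function $\theta\mapsto g_\theta(y|x)$ is positive and continuously differentiable. For all $(x,x')$, the function $\theta\mapsto q_\theta(x,x')$ either has these two properties or vanishes identically.

**Assumption 3.** There are a measurable set $\mathbf B\subset\mathcal Y$ with $\nu(\mathbf B)>0$ and a number $r>2p$ such that

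$$\Xi_\theta=\sum_{t=1}^\sigma1_{\mathbf B}(Y_t)+|\nabla\log q_\theta(X_0,X_1)|+\Big|\sum_{t=1}^\sigma\nabla\log\{q_\theta(X_{t-1},X_t)g_\theta(Y_t|X_t)\}\Big|$$

satisfies $\sup_\theta\{E_{\theta,\zeta}\Xi_\theta^r+\sup_{x\in\mathbf K}E_{\theta,x}\Xi_\theta^r\}<\infty$.

The time $\sigma$ itself need not have any finite moment. Define

$$N_n=\sum_{t=1}^n1_{\mathbf B}(Y_t),\qquad a_n=EN_n,\qquad W_n=N_n/a_n.$$

*Remark 1.* The first term of $\Xi_\theta$ ensures that the observations indicate roughly how often the chain has returned. Some condition of this kind is necessary. Toss a coin with bias $\theta$ when a null recurrent chain is at its starting state, and a fair coin at other times. Harris and Keane (1997) showed that, if the return probabilities are square summable and $\theta$ is small, the law of the tosses is absolutely continuous with respect to fair coin tossing. No estimator is then consistent.

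### 2.1. Regeneration cycles

Whenever $t\ge1$ and $(X_t,Y_t)\in\mathbf K\times\mathbf B$, toss a coin with success probability $\epsilon$. Draw $X_{t+1}$ from $\mu$ after a success, and from $\{q_\theta(X_t,\cdot)-\epsilon\mu\}/(1-\epsilon)$ after a failure. This does not change the law of the process. Cutting the path after each success produces *cycles* $Z_0,Z_1,\dots$. For $j\ge1$, the cycle $Z_j$ has the density

$$f_\theta(x_1,y_1,\dots,x_T,y_T)=\epsilon\,\mu(x_1)1_{\mathbf K\times\mathbf B}(x_T,y_T)\prod_{t=1}^Tg_\theta(y_t|x_t)\prod_{t=1}^{T-1}\{q_\theta(x_t,x_{t+1})-\epsilon1_{\mathbf K\times\mathbf B}(x_t,y_t)\mu(x_{t+1})\}.\tag{1}$$

The cycle $Z_0$ also records $X_0$. Its conditional density $f^0_\theta$ given $X_0$ is (1) with $q_\theta(x_0,x_1)$ in place of $\mu(x_1)$. Each factor in braces lies between $q_\theta/2$ and $q_\theta$, so the supports do not depend on $\theta$. Let $\xi_j(\theta)$ be the gradient of the log-density of $Z_j$, and put $\xi_j=\xi_j(\theta^*)$.

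A *word* is a finite sequence of observations whose last entry is in $\mathbf B$. Densities of words are taken with respect to $\sum_T\nu^{\otimes T}$. A *letter* is a word with exactly one entry in $\mathbf B$. The observed sequence splits into letters $A_1,A_2,\dots$, and each cycle consists of a whole number of letters. The ends of the letters are observed, whereas the ends of the cycles are not.

Let $T_j$ be the duration of $Z_j$ and $L_j$ its number of letters. Put $\kappa_\theta=E_\theta L_1$ and $\kappa=\kappa_{\theta^*}$. The index of the cycle containing time $n$ is

$$M_n=\min\{j\ge0:T_0+\dots+T_j\ge n\}.$$

**Proposition 1.** *Suppose that Assumptions 1–3 hold.*

(i) *Under $P_\theta$ the cycles are finite and independent, and $\sup_\theta E_\theta\{L_j^r+|\xi_j(\theta)|^r\}<\infty$ for $j=0,1$.*

(ii) *At interior points of $\Theta$, the families $f_\theta$ and $f_\theta^0$ are differentiable in quadratic mean, and $E_\theta\xi_j(\theta)=0$.*

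(iii) *The word of $Z_1$ has an everywhere positive density $w_\theta$. Moreover, $P^*\ll P$ on $\mathcal F_\infty$.*

(iv) *We have $a_n\to\infty$ and $a_n\sim\kappa EM_n\asymp n/E(T_1\wedge n)$. Under $P$, $N_n/M_n\to\kappa$ a.s., both $W_n$ and $1/W_n$ are $O_P(1)$, and $\sum_{t\le n}1_{\mathbf K}(X_t)=O_P(a_n)$.*

The proof is in Appendix A. By (iii), statements about the observations that hold almost surely or in probability need only be proved under $P$.

Let $\Lambda_j(\theta)$ be the likelihood ratio of $(Z_0,\dots,Z_j)$ for $\theta$ against $\theta^*$, and let $R_n(\theta)=\exp\{l_n(\theta)-l_n(\theta^*)\}$. Since $M_n$ is a stopping time for the cycles and $M_n\le N_n\le n$,

$$R_n(\theta)=E[\Lambda_{M_n}(\theta)|\mathcal F_n],\qquad R_n(\theta)=E[\Lambda_{2k}(\theta)|\mathcal F_n]\ \text{ on }\{N_n<2k\}.\tag{2}$$

### 2.2. Ergodicity of the sequence of letters

Since $\kappa_\theta<\infty$, the letters have a stationary version even when the observations do not. Draw $Z_0$ from $f_\theta$ biased by the number of letters, and give the index 1 to one of its letters, chosen uniformly. Then add independent cycles with density $f_\theta$ on both sides.

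The resulting law $\bar P_\theta$ is stationary and ergodic under the shift of letters. Since $P_\theta(L_1=1)>0$, the law under $P_\theta$ of the process from the $k$th letter onwards converges to the stationary one in total variation (Asmussen 2003, Chapter VI). The law of the letters under $\bar P_\theta$ therefore does not depend on the splitting.

**Assumption 4.** If $\theta\ne\theta^*$, then $\{A_k\}$ has different laws under $\bar P_\theta$ and $\bar P_{\theta^*}$.

When $\mathbf B=\mathcal Y$, this is the identifiability condition of Douc and Matias (2001). It cannot be weakened: the proof of Proposition 1(iii) shows that $P_\theta$ and $\bar P_\theta$ are equivalent on $\mathcal F_\infty$.

For a bounded, possibly vector-valued, function $h$ of $m$ letters and for $k\ge m$, define

$$e_\theta(h)=\bar E_\theta h(A_1,\dots,A_m),\qquad\hat e_k(h)=\frac1{k-m+1}\sum_{i=1}^{k-m+1}h(A_i,\dots,A_{i+m-1}).$$

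Put $S_j=\xi_1+\dots+\xi_j$, and write $S[k]$ for $S_j$ evaluated at the index $j$ of the cycle containing $A_k$.

**Proposition 2.** *Under Assumptions 1–3,*

$$\sup_\theta E_\theta|\hat e_k(h)-e_\theta(h)|^r\le Ck^{-r/2}.\tag{3}$$

*The function $\theta\mapsto e_\theta(h)$ is continuous on $\Theta$ and continuously differentiable in its interior. For real $h$,*

$$\nabla e_{\theta^*}(h)=\bar E_{\theta^*}\big[h(A_1,\dots,A_m)\{\xi_0+S[m]-\nabla\log\kappa_{\theta^*}\}\big].\tag{4}$$

The proof is in Appendix A.

### 2.3. Strong consistency

Fix $s$ with $p<s<r-p$. The next lemma, also proved in Appendix A, converts tests into bounds on the likelihood.

**Lemma 1.** *Under Assumptions 1–3, $l_n$ is a.s. continuous, and the following hold.*

(i) *Let $D$ be the intersection of $\Theta$ with a ball of radius $k^{-1/2}$ centred in $\Theta$. For every event $H$ determined by $A_1,\dots,A_k$,*

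$$P\Big(H\cap\big\{\sup_DR_n\ge1\text{ for some }n\text{ with }k\le N_n<2k\big\}\Big)\le C\sup_{\theta\in D}P_\theta(H)^{1-s/r}.$$

(ii) *For $\rho\ge1\ge\delta>0$,*

$$E\big[1_{\{N_n<2k\}}\sup|R_n(\theta)-R_n(\theta')|\big]\le C_\rho\,\delta^{1-p/s},$$

*where the supremum is over points within $\rho k^{-1/2}$ of $\theta^*$ and within $\delta k^{-1/2}$ of each other.*

**Theorem 1.** *Under Assumptions 1–4, $\hat\theta_n\to\theta^*$ $P^*$-a.s., whatever the initial law $\pi^*$.*

**Proof.** Fix $\delta>0$. By Assumption 4, continuity and compactness, there is a vector-valued $h$ such that $|e_\theta(h)-e_{\theta^*}(h)|\ge2$ whenever $|\theta-\theta^*|\ge\delta/2$. Let $H=\{|\hat e_k(h)-e_{\theta^*}(h)|\le1\}$. By (3), $P(H^c)\le Ck^{-r/2}$, and $P_\theta(H)\le Ck^{-r/2}$ for all such $\theta$.

Cover $\{|\theta-\theta^*|\ge\delta\}$ by $Ck^{p/2}$ balls of radius $k^{-1/2}$. Since $R_n(\hat\theta_n)\ge1$, Lemma 1(i) gives, for large $k$,

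$$P\big(|\hat\theta_n-\theta^*|\ge\delta\text{ for some }n\text{ with }k\le N_n<2k\big)\le Ck^{(p+s-r)/2}.$$

This is summable over $k=2^j$. As $N_n\to\infty$ a.s., the Borel–Cantelli lemma gives the result. $\square$

### 2.4. Examples

**Example 1** *Compact state space.* Under the two-sided bound on $q_\theta$ of Douc and Matias (2001), we may take $\mathbf K=\mathcal X$ and $\mathbf B=\mathcal Y$. Then $\sigma=1$, $N_n=n$, and Assumption 3 is a moment condition on the one-step scores.

**Example 2** *Hidden random walk with a local drift.* In $\mathbb R^d$, with $d=1$ or $2$, let

$$X_t=X_{t-1}+b_\theta(X_{t-1})+\beta_1U_t,\qquad Y_t=X_t+\beta_2V_t,\qquad b_\theta=\sum_{i=1}^p\theta_ib_i.$$

Here the $U_t$ and $V_t$ are independent standard Gaussian vectors, and $\beta_1,\beta_2>0$. The $b_i$ are bounded measurable vector fields that vanish outside a ball and are linearly independent in $L_1$. The model describes a particle that moves freely except near an attracting or repelling site.

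Appendix D shows that all the assumptions of this paper hold, with $\mathbf B$ the unit ball and any $\zeta$. It also shows that $a_n\asymp n^{1/2}$ if $d=1$ and $a_n\asymp\log n$ if $d=2$.

## 3. Asymptotic normality of the maximum likelihood estimator

The complete-data information per letter is $J=\kappa^{-1}E\xi_1\xi_1^{\mathrm T}$. Define

$$\Delta_n=a_n^{-1/2}E[S_{M_n}|\mathcal F_n].$$

By Fisher's identity, this is the normalized score of the observations, up to the negligible contribution of $\xi_0$. The following result, proved in Appendix B, describes the part of the complete score that is not observed.

**Proposition 3.** *Under Assumptions 1–3, there is a deterministic non-negative definite matrix $\Sigma$ with the following property. Under $P$, the Prokhorov distance between $N(0,W_n\Sigma)$ and the conditional law of $a_n^{-1/2}S_{M_n}-\Delta_n$ given $\mathcal F_n$ tends to zero in probability.*

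Thus $\Sigma$ is the missing information per letter, and we set $I=J-\Sigma$. The remaining results of this section are proved in Appendix C.

**Proposition 4.** *Under Assumptions 1–3, $I$ is non-negative definite and, for every $\rho>0$,*

$$\sup_{|u|\le\rho}\Big|l_n(\theta^*+a_n^{-1/2}u)-l_n(\theta^*)-u^{\mathrm T}\Delta_n+\tfrac12W_nu^{\mathrm T}Iu\Big|\to0\quad\text{in }P^*\text{-probability}.\tag{5}$$

*Moreover, for all bounded continuous $\varphi$ and $\psi$,*

$$E^*[\varphi(W_n^{-1/2}\Delta_n)\psi(W_n)]-E^*[\psi(W_n)]\int\varphi\,dN(0,I)\to0.\tag{6}$$

**Assumption 5.** The matrix $I$ is invertible.

This can be checked without computing $I$. A criterion of the same kind was obtained for uniformly mixing chains by Douc (2005).

**Proposition 5.** *Under Assumptions 1–3, $u^{\mathrm T}Iu=0$ if and only if $u^{\mathrm T}\nabla e_{\theta^*}(h)=0$ for every bounded real function $h$ of finitely many letters.*

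**Theorem 2.** *Under Assumptions 1–5, and whatever the initial law $\pi^*$,*

$$N_n^{1/2}(\hat\theta_n-\theta^*)\to N(0,I^{-1}),\qquad2\{l_n(\hat\theta_n)-l_n(\theta^*)\}\to\chi_p^2$$

*weakly under $P^*$. Both sequences are asymptotically independent of $W_n$ in the sense of (6).*

*Remark 2.* Likelihood ratio confidence regions are therefore asymptotically valid, and can be computed without knowing $\mathbf B$, $I$ or $a_n$. If $a_n$ is regularly varying, then $W_n$ has a Mittag-Leffler limit $W$ (Darling and Kac 1957), and $a_n^{1/2}(\hat\theta_n-\theta^*)$ converges to the normal mixture $N(0,W^{-1}I^{-1})$. In general, (5) and (6) give local asymptotic mixed normality (Jeganathan 1982) along every subsequence on which $W_n$ converges in law.

For a null recurrent chain, Assumption 3 excludes parameters that act at every time step, such as $\beta=(\beta_1,\beta_2)$ in Example 2. We now admit them as nuisance parameters. Let $q$ and $g$ also depend on $\beta$, which ranges over a closed ball of $\mathbb R^{p'}$ centred at the true value $\beta^*$. Assumptions 1–5 and all previous notation refer to $\beta=\beta^*$. Put

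$$\lambda_t(\theta,\beta)=\log\frac{q_{\theta,\beta}(X_{t-1},X_t)g_{\theta,\beta}(Y_t|X_t)}{q_{\theta,\beta^*}(X_{t-1},X_t)g_{\theta,\beta^*}(Y_t|X_t)}.$$

**Assumption 6.**

(i) The densities are twice continuously differentiable in $(\theta,\beta)$. Assumptions 1–3 hold with $(\theta,\beta)$ in place of $\theta$, with the gradients in $\Xi$ taken in $\theta$ only and with $r>2p$.

(ii) $E_{\theta,x}\sinh^4\lambda_1(\theta,\beta)\le C|\beta-\beta^*|^4$ for all $x$, $\theta$ and $\beta$.

(iii) $\sup_{x\in\mathbf K}E_{\theta^*,x}\sum_{t=1}^\sigma\sup_{\theta,\beta}|\nabla_\theta\nabla_\beta\lambda_t|<\infty$.

**Theorem 3.** *Suppose that Assumptions 1–6 hold and that $a_n=o(n)$. Let $\tilde\beta_n$ be a root-$n$ consistent estimator of $\beta^*$, rounded to the grid $n^{-1/2}\mathbb Z^{p'}$. Let $\tilde\theta_n$ maximize the likelihood over $\theta$ with $\beta=\tilde\beta_n$. Then*

$$N_n^{1/2}(\tilde\theta_n-\hat\theta_n)\to0\quad\text{in }P^*\text{-probability}.$$

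*In particular, $N_n^{1/2}(\tilde\theta_n-\theta^*)\to N(0,I^{-1})$, with the same matrix $I$ as when $\beta^*$ is known.*

By Proposition 1(iv), the condition $a_n=o(n)$ means that $ET_1=\infty$, that is, that the chain is null recurrent. In Example 2 the drift is thus estimated at rate $n^{1/4}$ or $(\log n)^{1/2}$, with the same limit law whether or not the two variances are known.

## Appendix A. Regeneration and consistency

**Proof of Proposition 1.** (i) Cut a cycle into excursions at the visits of the chain to $\mathbf K$. An excursion that follows a visit to $x\in\mathbf K$ starts from one of the densities $q_\theta(x,\cdot)$, $\mu$ or $\{q_\theta(x,\cdot)-\epsilon\mu\}/(1-\epsilon)$. Each of these lies between $\epsilon\mu$ and $Cq_\theta(x,\cdot)$.

By (1), the contribution of an excursion to $L_j$ or to $|\xi_j(\theta)|$ is at most the corresponding value of $\Xi_\theta$. Its conditional $r$th moment given the past is therefore bounded. Assumption 3 also covers the initial excursion.

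Apart from the initial one, each excursion ends the cycle with conditional probability at least

$$\epsilon^2\int_{\mathbf K}\int_{\mathbf B}\mu(x)g_\theta(y|x)\,\nu(dy)\gamma(dx).$$

This is a positive lower semicontinuous function of $\theta$, so it is bounded away from zero. The number of excursions in a cycle thus has a geometric tail, uniformly in $\theta$, and Minkowski's inequality gives the moment bound. Independence follows from the construction.

(ii) The densities are continuously differentiable and have a fixed support. By Scheffé's lemma and (i) with $r>2$, the Fisher information is continuous in $\theta$. These properties imply differentiability in quadratic mean, and hence centring of the score (van der Vaart 1998, Lemma 7.6 and Theorem 7.2).

(iii) Integrating (1) over $x_1,\dots,x_T\in\mathbf K$ shows that $w_\theta>0$. Choose $t_0\ge1$ with $P(X_{t_0}\in\mathbf K)>0$. In the same way, the word of $Z_0$ has under $P$ a positive density on all words of duration at least $t_0$.

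Under $P^*$, the first $t_0$ cycles form a word of duration at least $t_0$ that has a density. They are followed by independent cycles of density $f_{\theta^*}$. Hence $P^*\ll P$ on $\mathcal F_\infty$. The same argument gives $\bar P_\theta\ll P_\theta$. The converse holds because, under $\bar P_\theta$, the word running from $A_1$ to the end of $Z_0$ has density at least $w_\theta/\kappa_\theta$.

(iv) Put $a_n'=n/E(T_1\wedge n)$, which tends to infinity. Since $\sum_{j=1}^{M_n}(T_j\wedge n)\le2n$, Wald's identity gives $EM_n\le2a_n'$. Markov's inequality gives

$$P(M_n\le xa_n')\le P(T_0\ge n/2)+2x.$$

Hence $EM_n\asymp a_n'$, and both $M_n/a_n'$ and its inverse are $O_P(1)$.

Next, $\sum_{j<M_n}L_j\le N_n\le\sum_{j\le M_n}L_j$. This gives $N_n/M_n\to\kappa$ and, for every $b>0$,

$$E(L_1\wedge b)\,EM_n-b\le a_n\le EL_0+\kappa EM_n.$$

Thus $a_n\sim\kappa EM_n$. The last claim holds because the number of visits to $\mathbf K$ in a cycle has finite mean. $\square$

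**Proof of Proposition 2.** Let $U_j$ be the sum of $h(A_i,\dots,A_{i+m-1})$ over the letters $A_i$ of $Z_j$. By the construction of $\bar P_\theta$, we have $e_\theta(h)=E_\theta U_1/\kappa_\theta$.

The variables $U_j'=U_j-L_je_\theta(h)$, $j\ge1$, are centred, identically distributed, $m$-dependent and bounded by $CL_j$. Moreover,

$$(k-m+1)|\hat e_k(h)-e_\theta(h)|\le\max_{j\le k}|U_1'+\dots+U_j'|+C\max_{0\le j\le k}L_j.$$

Split the sum into $m$ sums of independent terms and apply the inequalities of Doob and Rosenthal. The last maximum has $L_r$-norm $O(k^{1/r})$, so (3) follows.

Let $F_\theta$ be the density of $(Z_1,\dots,Z_m)$, and let $U$ be $U_1$ or $L_1$. Then

$$E_{\theta'}U-E_\theta U=\int U(F_{\theta'}^{1/2}+F_\theta^{1/2})(F_{\theta'}^{1/2}-F_\theta^{1/2}).$$

As $\theta'\to\theta$, the functions $UF_{\theta'}^{1/2}$ are bounded in $L_2$ and converge pointwise, hence weakly. Differentiability in quadratic mean gives $\nabla E_\theta U=E_\theta[U\sum_{j=1}^m\xi_j(\theta)]$ at interior points. Both $E_\theta U$ and this gradient are continuous, by Scheffé's lemma and uniform integrability.

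In terms of $\bar P_{\theta^*}$, we obtain (4) with $S_{m-1}$ in place of $S[m]$. The scores of the cycles that start after $A_m$ are conditionally centred, so they may be dropped. $\square$

**Proof of Lemma 1.** Let $D_\delta$ be the intersection of $\Theta$ with a ball of radius $\delta k^{-1/2}$ centred in $\Theta$. It is convex, and its volume is at least $c\delta^pk^{-p/2}$. For a continuously differentiable $\phi$ on a bounded convex domain $D$, the distance between $\phi(\theta)$ and the mean of $\phi$ is at most

$$\frac{(\operatorname{diam}D)^p}{p\operatorname{vol}(D)}\int_D|\theta-\theta'|^{1-p}|\nabla\phi(\theta')|\,d\theta'$$

(Gilbarg and Trudinger 2001, Lemma 7.16). Take $\phi=\Lambda_{2k}^{1/s}$ and put $\Psi=k^{-1/2}|\nabla\log\Lambda_{2k}|$. Since $s>p$, Hölder's inequality gives

$$(\operatorname{osc}_{D_\delta}\phi)^s\le C\delta^{s-p}k^{p/2}\int_{D_\delta}\Lambda_{2k}\Psi^s\,d\theta,\qquad\sup_{D_1}\Lambda_{2k}\le Ck^{p/2}\int_{D_1}\Lambda_{2k}(1+\Psi^s)\,d\theta.\tag{7}$$

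By Rosenthal's inequality, $E_\theta\Psi(\theta)^r\le C$ at interior points. The second bound in (7) therefore yields

$$E\big[1_H\sup_{D_1}\Lambda_{2k}\big]\le C\sup_{\theta\in D_1}P_\theta(H)^{1-s/r}.$$

In particular, $\sup_\Theta\Lambda_{2n}$ is integrable. So is the supremum of the likelihood ratio of $(X_0,\dots,X_n,Y_1,\dots,Y_n)$, which is a conditional expectation of $\Lambda_{2n}$. Dominated convergence then shows that $l_n$ is a.s. continuous.

The event $H\cap\{k\le N_n<2k\}$ belongs to $\mathcal F_n$. On this event, (2) gives $\sup_{D_1}R_n\le E[1_H\sup_{D_1}\Lambda_{2k}|\mathcal F_n]$. Doob's maximal inequality proves (i).

For (ii), enlarge the domains of integration in (7) to the points of $\Theta$ within $(\rho+1)k^{-1/2}$ of $\theta^*$. This gives $E\sup|\phi(\theta)-\phi(\theta')|^s\le C_\rho\delta^{s-p}$ and $E\sup\phi^s\le C_\rho$. Hölder's inequality and (2) complete the proof. $\square$

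## Appendix B. The conditional central limit theorem

In this appendix the parameter is $\theta^*$ and is omitted from the notation.

### B.1. Exchanging two hidden paths

Under $\bar P$, let $\mathcal A=\sigma(A_k,k\in\mathbb Z)$, and let $\mathcal R\subset\mathbb Z$ be the set of indices of the letters that end a cycle. Given $k\in\mathcal R$, the cycles on the two sides of $k$ are independent. This remains true after conditioning on $\mathcal A$, because $\mathcal A$ is generated by a function of the left side and a function of the right side. We call this the *Markov property*.

Let $\bar P^{(2)}$ be the law of two copies of the process that have the same letters and are conditionally independent given $\mathcal A$. This law is stationary. We mark the second copy with a prime and put $\mathcal J=\mathcal R\cap\mathcal R'$. A *gap* is an interval $(i,j]$ between two consecutive points of $\mathcal J$.

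Given $\mathcal A$ and the event $\{i,j\in\mathcal J\}$, the pieces of the two copies over $(i,j]$ are independent and identically distributed. They are also independent of everything outside $(i,j]$. The event that $(i,j]$ is a gap is symmetric in the two pieces. Consequently,

$$\text{exchanging the two copies over a gap preserves their joint law.}\tag{8}$$

Such an exchange alters neither the letters nor $\mathcal J$, so the gaps to be exchanged may be selected in terms of these.

Let $j_0<j_1<\cdots$ be the positive points of $\mathcal J$. For $i\ge1$, let $D_i$ be the sum of the cycle scores of the first copy over $(j_{i-1},j_i]$, minus the same sum for the second copy. Put $\mathcal I_k=\{i\ge1:j_i\le k\}$.

**Lemma 2.** *Under $\bar P^{(2)}$, the set $\mathcal J$ is a.s. unbounded in both directions, and*

$$S[k]-S'[k]-\sum_{i\in\mathcal I_k}D_i\quad\text{is bounded in probability.}\tag{9}$$

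*There is a deterministic matrix $\Sigma$ such that, in probability,*

$$\frac1k\sum_{i\in\mathcal I_k}D_iD_i^{\mathrm T}\to2\Sigma,\qquad\frac1k\max_{i\in\mathcal I_k}|D_i|^2\to0.\tag{10}$$

*If $b\to\infty$ with $k$, the gaps lasting more than $b$ time steps contribute $o_P(k)$ to $\sum_{i\in\mathcal I_k}|D_i|^2$.*

**Proof.** *Step 1: insertion of a point.* Let $i<0<j$. On the event that $i$ and $j$ are consecutive points of $\mathcal R$, the letters between them have density $\kappa^{-1}w(A_{i+1}\cdots A_j)$. On the event that $i,0,j$ are consecutive points, they have the positive density $\kappa^{-1}w(A_{i+1}\cdots A_0)w(A_1\cdots A_j)$. The other cycles have the same law in both cases.

Hence the law of $(A,\mathcal R\cup\{0\})$ is absolutely continuous with respect to that of $(A,\mathcal R)$. The same holds conditionally on $\mathcal A$, and therefore also when $0$ is inserted in both copies. Inserting two points in succession shows that

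$$\bar P^{(2)}(0,k\in\mathcal J\,|\,\mathcal A)>0\quad\text{a.s., for every }k.\tag{11}$$

By the ergodic theorem, $\mathcal J$ has the same asymptotic density in both directions, and this density is a.s. positive on $\{0\in\mathcal J\}$. Inserting $0$ does not change the density. By absolute continuity, the density is positive a.s.

The difference in (9) is bounded by the sum of the norms of the scores of both copies over the gaps containing $1$ and $k$. Stationarity gives (9).

*Step 2: integrability.* Put $V_j=DD^{\mathrm T}$ if $j$ is the left end of a gap with score difference $D$, and $V_j=0$ otherwise. This sequence is stationary.

An exchange over the $i$th gap, with $i\in\mathcal I_k$, changes the sign of $D_i$ and leaves the difference in (9) unchanged. Averaging over all these exchanges, we obtain from (8) and Wald's identity

$$\bar E^{(2)}\sum_{i\in\mathcal I_k}|D_i|^2\le\bar E^{(2)}|S[k]-S'[k]|^2\le4kE|\xi_1|^2.$$

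Keep only the gaps with at most $m$ letters, divide by $k$, and let first $k$ and then $m$ tend to infinity. This shows that $V_0$ is integrable. The last assertion of the lemma and the second limit in (10) follow. Moreover, the forward and backward averages of the $V_j$ converge a.s. to the same limit $V_\infty$.

*Step 3: the limit is constant.* Given $\mathcal A$ and $\{0\in\mathcal J\}$, the forward and backward limits are independent, by the Markov property. As they are equal, $V_\infty=v(A)$ on $\{0\in\mathcal J\}$ for some function $v$ of the letters.

By stationarity, $V_\infty=v(A_{\cdot+k})$ on $\{k\in\mathcal J\}$. By (11), $v(A_{\cdot+k})=v(A)$ a.s. The letters are ergodic, so $v$ is a constant, which we call $2\Sigma$. Since $\mathcal J$ is non-empty, $V_\infty=2\Sigma$ a.s. $\square$

### B.2. Conditional characteristic functions

Call a law $\mathbb Q$ *delayed* if the observations start with a word that has a density $w^0$, and this word is followed by independent cycles $Z_1,Z_2,\dots$ of density $f$. Both $P$ and the restriction of $\bar P$ to positive indices are delayed. Call a sequence $G_n=\sum_{t\le n}\lambda_{n,t}$ *diffuse* if $\lambda_{n,t}$ is a function of $(X_{t-1},X_t,Y_t)$ and $E\lambda_{n,t}^4\le Cn^{-2}$.

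**Lemma 3.** *Let $k=k_n\to\infty$ and $v_n\to v$, and put $F_n=\exp(\mathrm iv_n^{\mathrm T}S[k]/k^{1/2})$. Under any delayed law, the following limits hold in probability:*

(i) $E[F_n|\mathcal F_\infty]-E[F_n|A_1,\dots,A_k]\to0$;

(ii) $|E[F_n|\mathcal F_\infty]|\to\exp(-v^{\mathrm T}\Sigma v/2)$.

*If the law is $P$, $k=o(n)$, $G_n$ is diffuse and $\psi$ is bounded and Lipschitz, then also*

(iii) $\operatorname{cov}(\psi(G_n),F_n|\mathcal F_\infty)\to0$.

**Proof.** Let

$$\varrho=\kappa1_{\{0\in\mathcal R\}}\,(w^0/w)(\text{word of }Z_0).$$

Under $\varrho\bar P$, the initial word and the cycles $Z_1,Z_2,\dots$ have the same joint law as under $\mathbb Q$, and they are independent of the letters with non-positive index. We may therefore compute the expectations in (i) under $\varrho\bar P$, conditioning on $\mathcal A$ and on $\mathcal A_k=\sigma(A_i,i\le k)$.

(i) Fix $m$, put $j=k-m$, and let $\tau_j=\min(\mathcal R\cap[j,\infty))$. Let $H$ be a function of the process up to letter $\tau_j$, with $|H|\le1$. By the Markov property,

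$$\bar E[H|\mathcal A]=\sum_{i\ge0}\bar P(\tau_j=j+i|\mathcal A)\,H_i,$$

where $H_i$ is $\mathcal A_{j+i}$-measurable and $|H_i|\le1$. By stationarity, the $L_1$-distance from $\bar E[H|\mathcal A]$ to the $\mathcal A_k$-measurable functions is at most

$$\bar P(\tau_0>m)+\sum_{i\ge0}\bar E\big|\bar P(\tau_0=i|\mathcal A)-\bar P(\tau_0=i|\mathcal A_m)\big|.$$

This bound depends on neither $H$ nor $k$. It tends to zero as $m\to\infty$, by martingale and dominated convergence.

Since $\bar E|S[k]-S[k-m]|^2\le Cm$, we may replace $S[k]$ by $S[j]$ in $F_n$. After truncating $\varrho$, we conclude that $\bar E[\varrho F_n|\mathcal A]-\bar E[\varrho F_n|\mathcal A_k]\to0$ in $L_1$. Also $\bar E[\varrho|\mathcal A_k]\to\bar E[\varrho|\mathcal A]$, and this limit is positive $\varrho\bar P$-a.s. Bayes' formula gives (i).

(ii) and (iii). Take two copies of $\mathbb Q$ that are conditionally independent given $\mathcal F_\infty$. Property (8) holds for the gaps $(j_{i-1},j_i]$, with the same proof. The law of two conditionally independent copies of $\varrho\bar P$ has density $\varrho\varrho'/\bar E[\varrho|\mathcal A]$ with respect to $\bar P^{(2)}$. The conclusions of Lemma 2 about positive indices therefore remain valid.

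Introduce independent fair signs $\varepsilon_i$, $i\in\mathcal I_k$, and exchange the copies over the $i$th gap when $\varepsilon_i=-1$. By (8), the law of the pair is unchanged. We evaluate $F_n$, $F_n'$ and $G_n$ on the new pair.

Choose $b_n\to\infty$, with $b_n^3k/n\to0$ in case (iii). Call a gap *short* if it lasts at most $b_n$ time steps. Let $\mathcal H$ be generated by the original pair and by the signs of the gaps that are not short. By Lemma 2, the sum of $\varepsilon_iD_i$ over the gaps that are not short has conditional variance $o_P(k)$. Hence (9) and (10) give

$$E[F_n\overline{F_n'}\,|\mathcal H]=\prod_{i\text{ short}}\cos(v_n^{\mathrm T}D_i/k^{1/2})+o_P(1)=e^{-v^{\mathrm T}\Sigma v}+o_P(1).\tag{12}$$

The conditional expectation of the left-hand side given $\mathcal F_\infty$ is $|E[F_n|\mathcal F_\infty]|^2$. This proves (ii).

Changing the sign of a short gap affects only the terms of $G_n$ indexed by the set $\mathcal T_i$ of times in that gap or immediately after it. There are at most $k$ such sets, each has at most $b_n+1$ elements, and each time belongs to at most two of them. The Efron–Stein inequality, (8) and the Cauchy–Schwarz inequality give

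$$E\operatorname{var}(\psi(G_n)|\mathcal H)\le CE\sum_{i\text{ short}}\Big(\sum_{t\in\mathcal T_i,\,t\le n}|\lambda_{n,t}|\Big)^2\le Cb_n(b_nk)^{1/2}\Big(\sum_{t\le n}E\lambda_{n,t}^4\Big)^{1/2}\to0.$$

Together with (12), this yields

$$E[\psi(G_n)F_n|\mathcal F_\infty]\,\overline{E[F_n|\mathcal F_\infty]}=e^{-v^{\mathrm T}\Sigma v}E[\psi(G_n)|\mathcal F_\infty]+o_P(1).$$

Multiply by $E[F_n|\mathcal F_\infty]$ and use (ii) to obtain (iii). $\square$

**Lemma 4.** *Let $\Pi_n$ be random centred probability measures on $\mathbb R^p$ whose second moments are $O_P(1)$, and let $0\le\omega_n=O_P(1)$. Suppose that their characteristic functions satisfy $|\hat\Pi_n(v)|-\exp(-\omega_nv^{\mathrm T}\Sigma v/2)\to0$ in probability for every $v$. Then the Prokhorov distance between $\Pi_n$ and $N(0,\omega_n\Sigma)$ tends to zero in probability.*

**Proof.** Consider the pairs $(\Pi,\omega)$ with $\Pi$ centred, $\int|z|^2d\Pi\le C$ and $0\le\omega\le C$. They form a compact set.

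Suppose that $|\hat\Pi(v)|=\exp(-\omega v^{\mathrm T}\Sigma v/2)$ for all $v$. Then the convolution of $\Pi$ with its reflection is Gaussian. By the theorem of Cramér (1936), independent real variables whose sum is Gaussian are themselves Gaussian. Applied to each one-dimensional projection, this gives $\Pi=N(0,\omega\Sigma)$.

By compactness, approximate equality at a suitable finite set of points $v$ forces $\Pi$ to lie within any prescribed distance of $N(0,\omega\Sigma)$. $\square$

**Proof of Proposition 3.** Put $F_n=\exp(\mathrm iv^{\mathrm T}S_{M_n}/a_n^{1/2})$. For $x>1>\eta>0$, define $k_j=\lceil j\eta a_n\rceil$ and

$$H_j=\{k_j\le N_n<k_{j+1}\},\qquad1\le j\le x/\eta.$$

By Proposition 1(iv), the union of these events has probability close to one when $x$ is large and $\eta$ is small.

On $H_j$, the variables $S_{M_n}$ and $S[k_j]$ are values of the random walk $S$ at indices that are at most $(x+1)a_n+2$ and differ by at most $\eta a_n+2$. By Donsker's theorem, their difference divided by $a_n^{1/2}$ is small in probability when $\eta$ is small, simultaneously for all $j$. Furthermore, the product of $1_{H_j}$ and a function of $A_1,\dots,A_{k_j}$ is $\mathcal F_n$-measurable.

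Apply Lemma 3 to each of the finitely many sequences $k_j$. Then let $\eta\to0$ and $x\to\infty$. We obtain, in probability,

$$E[F_n|\mathcal F_\infty]-E[F_n|\mathcal F_n]\to0,\qquad|E[F_n|\mathcal F_n]|-e^{-W_nv^{\mathrm T}\Sigma v/2}\to0.\tag{13}$$

Wald's identity gives $E|S_{M_n}|^2\le Ca_n$, so Lemma 4 applies. $\square$

If $a_n=o(n)$, the same approximation extends Lemma 3(iii) to this $F_n$. Taking conditional expectations given $\mathcal F_n$ and using the first part of (13), we get

$$\operatorname{cov}(\psi(G_n),F_n|\mathcal F_n)\to0\quad\text{in probability, for every diffuse }G_n.\tag{14}$$

## Appendix C. Asymptotic normality of the maximum likelihood estimator

**Proof of Proposition 4.** Fix $u$ and put $\theta_n=\theta^*+a_n^{-1/2}u$.

*Step 1: the complete likelihood.* Let $U_j=2\{(f_{\theta_n}/f_{\theta^*})^{1/2}(Z_j)-1\}$. Differentiability in quadratic mean says that $a_n^{1/2}U_1\to u^{\mathrm T}\xi_1$ in $L_2(P)$. Also $EU_1=-EU_1^2/4$.

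Use the expansion $2\log(1+U/2)=U-U^2/4+o(U^2)$, Kolmogorov's maximal inequality and the law of large numbers. For every $x$, they give

$$\max_{j\le xa_n}\Big|\log\Lambda_j(\theta_n)-\frac{u^{\mathrm T}S_j}{a_n^{1/2}}+\frac{j\kappa}{2a_n}u^{\mathrm T}Ju\Big|=o_P(1).$$

Proposition 1(iv) then yields

$$\log\Lambda_{M_n}(\theta_n)=a_n^{-1/2}u^{\mathrm T}S_{M_n}-\tfrac12W_nu^{\mathrm T}Ju+o_P(1).\tag{15}$$

*Step 2: the number of cycles is asymptotically ancillary.* Fix $\eta\in(0,1/2)$. The variables $a_nU_1^2$ are uniformly integrable, so

$$\int\{(1-\eta/2)f_{\theta^*}-f_{\theta_n}\}^++\int\{(1-\eta/2)f_{\theta_n}-f_{\theta^*}\}^+\le C_\eta E[U_1^2;|U_1|\ge c_\eta]=o(1/a_n).$$

Normalizing $\max\{f_{\theta_n},(1-\eta/2)f_{\theta^*}\}$ therefore gives, for large $n$, a density $\tilde f_n\ge(1-\eta)f_{\theta^*}$ at $L_1$-distance $o(1/a_n)$ from $f_{\theta_n}$.

Let $H\in\mathcal F_m$. This event is determined by $Z_0,\dots,Z_m$. At a cost $o(1)$ in total variation, we may replace the law of these cycles under $P_{\theta_n}$ by their law under $P$, and draw the next $xa_n$ cycles from $\tilde f_n$. Each of the latter is, independently and with probability $1-\eta$, a cycle of density $f_{\theta^*}$.

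Now $\{M_n>j\}=\{T_0+\dots+T_j<n\}$, and deleting cycles can only decrease the total duration. The law of large numbers thus gives, for $x>0$,

$$P_{\theta_n}(H,\,M_n>xa_n)\le P(H,\,M_n>(1-2\eta)xa_n)+o(1).$$

The same inequality holds with $P$ and $P_{\theta_n}$ interchanged. So $M_n/a_n$ is tight under $P_{\theta_n}$. Since $\eta$ is arbitrary, its limit laws on $H$ along any subsequence are the same under both measures. That is, for bounded continuous $\psi$,

$$E_{\theta_n}[1_H\psi(\kappa M_n/a_n)]-E[1_H\psi(\kappa M_n/a_n)]\to0.\tag{16}$$

*Step 3: the observed likelihood.* The variables $\Lambda_{\lfloor xa_n\rfloor}(\theta_n)$ have mean one and converge weakly to a lognormal law of mean one. They are therefore uniformly integrable. By optional stopping, so are the variables $\Lambda_{M_n\wedge\lfloor xa_n\rfloor}(\theta_n)$. Since

$$E[\Lambda_{M_n}(\theta_n);M_n>xa_n]=P_{\theta_n}(M_n>xa_n),$$

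Step 2 shows that $\Lambda_{M_n}(\theta_n)$ is uniformly integrable. By (2), so is $R_n(\theta_n)$.

For fixed $b$, (15) and Proposition 3 give

$$E[b\wedge\Lambda_{M_n}(\theta_n)|\mathcal F_n]=\int b\wedge\exp\{u^{\mathrm T}(\Delta_n+z)-\tfrac12W_nu^{\mathrm T}Ju\}\,N(0,W_n\Sigma)(dz)+o_P(1).$$

The pair $(\Delta_n,W_n)$ is tight. Letting $b\to\infty$ and using (2), we find

$$R_n(\theta_n)=\exp\{u^{\mathrm T}\Delta_n-\tfrac12W_nu^{\mathrm T}Iu\}+o_P(1).$$

Lemma 1(ii), with $k=\lceil xa_n\rceil$ and $x$ large, makes this uniform for $u$ in bounded sets. This proves (5).

*Step 4: the limit law.* We use the characterization of mixed normality by ancillarity of the information (Le Cam and Yang 2000). Let $H\in\mathcal F_m$, and pass to a subsequence along which $(1_H,\Delta_n,W_n)$ converges weakly under $P$ to $(\chi,\Delta,W)$. Then $W>0$ a.s.

Since $W_n-\kappa M_n/a_n=o_P(1)$, uniform integrability and (16) give

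$$E[1_H\psi(W_n)R_n(\theta_n)]-E[1_H\psi(W_n)]\to0.$$

In the limit,

$$E[\chi\psi(W)e^{u^{\mathrm T}\Delta-Wu^{\mathrm T}Iu/2}]=E[\chi\psi(W)]\qquad\text{for all }u\text{ and }\psi.$$

Given $W$ and $\chi=1$, the Laplace transform of $\Delta$ is therefore $\exp(Wu^{\mathrm T}Iu/2)$. Hence $I$ is non-negative definite, and this conditional law is $N(0,WI)$.

This proves (6) for the measure $1_HP$ in place of $P^*$. Linear combinations of such indicators are dense in $L_1(\mathcal F_\infty,P)$, and $P^*\ll P$. So (6) holds under $P^*$. $\square$

**Proof of Proposition 5.** Suppose that $u^{\mathrm T}\nabla e_{\theta^*}(h)=0$ for all $h$. By (4), the variables $\bar E[u^{\mathrm T}S[k]\,|A_1,\dots,A_k]$ are bounded in $L_1$, because $\bar E|\xi_0|=E(L_1|\xi_1|)/\kappa<\infty$. Lemmas 3 and 4, applied under $\bar P$, then give

$$k^{-1/2}u^{\mathrm T}S[k]\to N(0,u^{\mathrm T}\Sigma u).$$

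The central limit theorem for randomly indexed sums gives the limit $N(0,u^{\mathrm T}Ju)$. Hence $u^{\mathrm T}Iu=0$.

Conversely, suppose that $u^{\mathrm T}Iu=0$, and put $\theta_n=\theta^*+xa_n^{-1/2}u$. By Proposition 4, $R_n(\theta_n)\to1$ in probability for every $x$. The total variation distance between $P_{\theta_n}$ and $P$ on $\mathcal F_n$ thus tends to zero.

Given $h$, put $k=\lfloor\eta a_n\rfloor$. Choose $\eta$ small and $\rho$ large, so that for large $n$ the event

$$\{N_n\ge k,\ k^{1/2}|\hat e_k(h)-e_{\theta^*}(h)|\le\rho\}\in\mathcal F_n$$

has $P$-probability at least $3/4$. If $u^{\mathrm T}\nabla e_{\theta^*}(h)\ne0$, then by (3) its $P_{\theta_n}$-probability is eventually below $1/4$ when $x$ is large. This is a contradiction. $\square$

**Proof of Theorem 2.** By Assumption 5 and Proposition 5, there is a vector-valued $h$ such that $\theta\mapsto e_\theta(h)$ has an injective derivative at $\theta^*$. Add finitely many coordinates to $h$, as in the proof of Theorem 1, and rescale. We may then assume that

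$$|e_\theta(h)-e_{\theta^*}(h)|\ge|\theta-\theta^*|\qquad\text{for all }\theta\in\Theta.\tag{17}$$

For $\rho\ge4$, cover the shell $\{\rho\le k^{1/2}|\theta-\theta^*|\le2\rho\}$ by $C\rho^p$ balls of radius $k^{-1/2}$ centred in the shell. Let

$$H=\{k^{1/2}|\hat e_k(h)-e_{\theta^*}(h)|\le\rho/2\}.$$

By (3) and (17), $P(H^c)\le C\rho^{-r}$, and $P_\theta(H)\le C\rho^{-r}$ on each ball. Apply Lemma 1(i) and sum over the shells with radii $2^j\rho$. This gives

$$P\big(k\le N_n<2k,\ k^{1/2}|\hat\theta_n-\theta^*|\ge\rho\big)\le C\rho^{p+s-r}.\tag{18}$$

Since $W_n$ and $1/W_n$ are $O_P(1)$, it follows that $a_n^{1/2}(\hat\theta_n-\theta^*)=O_P(1)$. Maximizing in (5) now gives

$$N_n^{1/2}(\hat\theta_n-\theta^*)=I^{-1}W_n^{-1/2}\Delta_n+o_P(1),\qquad2\{l_n(\hat\theta_n)-l_n(\theta^*)\}=W_n^{-1}\Delta_n^{\mathrm T}I^{-1}\Delta_n+o_P(1).\tag{19}$$

The theorem follows from (6). $\square$

**Proof of Theorem 3.** With probability close to one, $\tilde\beta_n$ takes one of a bounded number of values. As in Le Cam's discretization argument, it suffices to treat a deterministic sequence $\beta_n=\beta^*+O(n^{-1/2})$ under $P$.

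Put $\Gamma_n(\theta)=\exp\sum_{t\le n}\lambda_t(\theta,\beta_n)$, and let $R_n(\theta,\beta)$ be the observed likelihood ratio against $(\theta^*,\beta^*)$. Then

$$R_n(\theta,\beta_n)=E[\Lambda_{M_n}(\theta)\Gamma_n(\theta)|\mathcal F_n].$$

We have $E_{\theta,x}e^{\lambda_1}=1$, $(e^\lambda-1)^2\le4\sinh^2\lambda$ and $e^\lambda+e^{-\lambda}-2\le\sinh^2\lambda$. Assumption 6(ii) therefore gives

$$E_\theta\Gamma_n(\theta)^2+E_\theta\Gamma_n(\theta)^{-1}\le2(1+C/n)^n\le C.\tag{20}$$

So $P$ and $P_{\theta^*,\beta_n}$ are mutually contiguous on $\mathcal F_n$, and $1/R_n(\theta^*,\beta_n)=O_P(1)$. Assumption 6(ii) also shows that $\log\Gamma_n(\theta^*)$ is diffuse.

Let $\theta_n=\theta^*+a_n^{-1/2}u$. There are $O_P(a_n)$ excursions from $\mathbf K$ before time $n$. Hence, by Assumption 6(iii),

$$\log\Gamma_n(\theta_n)-\log\Gamma_n(\theta^*)=O_P(a_n^{-1/2}n^{-1/2}a_n)=o_P(1).\tag{21}$$

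The product $\Lambda_{M_n}(\theta_n)\Gamma_n(\theta_n)$ is uniformly integrable. Indeed, by (20) and the Cauchy–Schwarz inequality, its integral over an event is at most $C$ times the square root of the integral of $\Lambda_{M_n}(\theta_n)$.

By tightness and trigonometric approximation, (14) remains true when $F_n$ is replaced by a bounded continuous function of $(a_n^{-1/2}S_{M_n},W_n)$. Truncate both factors of the product at a level $b$, apply this fact together with (15) and (21), and let $b\to\infty$. We obtain

$$R_n(\theta_n,\beta_n)=R_n(\theta_n)\,R_n(\theta^*,\beta_n)+o_P(1).$$

For each $u$, the log-likelihood computed at $\beta_n$ thus has the expansion in (5), with the same $\Delta_n$, $W_n$ and $I$.

By Assumption 6(i), Proposition 2 and Lemma 1 hold for each fixed $\beta$, with constants that do not depend on $\beta$. The proof of Proposition 2 also shows that $e_{\theta,\beta}(h)$ and its gradient in $\theta$ are jointly continuous. After doubling $h$, inequality (17) therefore holds for all $\beta$ near $\beta^*$.

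Consequently, (18) and the equicontinuity in Lemma 1(ii) hold for the likelihood at $\beta_n$ under $P_{\theta^*,\beta_n}$. Contiguity transfers the resulting tightness and equicontinuity to $P$. So $\tilde\theta_n$ satisfies the first expansion in (19), which proves the theorem. $\square$

## Appendix D. Verification of the assumptions in Example 2

*Assumptions 1–3.* Let $\mathbf K$ be a ball centred at the origin outside which the $b_i$ vanish. Choose $\rho_0$ so that the ball of radius $\rho_0$ contains $\mathbf K$ and all the points $x+b_\theta(x)$ with $x\in\mathbf K$. Let $\mathbf K'$ be the ball of radius $\rho_0+3$, and let $\mu$ be uniform on $\mathbf K'$. Outside $\mathbf K$ the chain moves as a recurrent Gaussian random walk. Assumptions 1 and 2 follow.

Only the first step of an excursion contributes to the score, and this contribution has Gaussian tails. Consider next a unit cube at distance at most $j$ from the origin. From any of its points, the chain enters $\mathbf K$ within $j+1$ steps with probability at least $c^{j+1}$. The expected time spent in the cube before $\sigma$ is therefore at most $Ce^{Cj}$, from any starting point.

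A state at distance $j$ from the origin produces an observation in $\mathbf B$ with probability at most $Ce^{-cj^2}$. Summing over the cubes shows that $E_{\theta,x}\sum_{t\le\sigma}1_{\mathbf B}(Y_t)$ is bounded in $(\theta,x)$. By the Markov property, this sum has a uniformly geometric tail. So Assumption 3 holds for every $r$ and every $\zeta$.

*Assumptions 4 and 5.* Under $\bar P_\theta$, let $\tau$ be the last time in the letter $A_1$, and let $\pi_\theta$ be the law of $X_\tau$. Since $\mu$ is positive on $\mathbf K$, the measure $\pi_\theta$ dominates Lebesgue measure there. Given $X_\tau=x$, the variables $Y_\tau$ and $Y_{\tau+1}$ are independent, and $Y_\tau$ has the Gaussian law centred at $x$ and conditioned on $\mathbf B$. Write $\bar h(x)$ for the mean of $h$ under this law. Then

$$\bar E_\theta[h(Y_\tau)e^{\mathrm iv^{\mathrm T}Y_{\tau+1}}]=e^{-(\beta_1^2+\beta_2^2)|v|^2/2}\int\bar h(x)\,e^{\mathrm iv^{\mathrm T}\{x+b_\theta(x)\}}\,\pi_\theta(dx).\tag{22}$$

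A finite complex measure that annihilates every $\bar h$ is zero, by uniqueness of the Laplace transform on an open set. The law of the letters thus determines the measures $e^{\mathrm iv^{\mathrm T}b_\theta}\pi_\theta$ for all $v$. It therefore determines $b_\theta$ almost everywhere, which gives Assumption 4.

The proof of (4) also applies to bounded functions of $X_\tau$. It shows that the derivative of $\pi_\theta$ at $\theta^*$ in a direction $u$ is a finite signed measure $\dot\pi$. If all the derivatives of (22) in this direction vanish, then $\dot\pi+\mathrm i(v^{\mathrm T}b_u)\pi_{\theta^*}=0$ for all $v$. Hence $b_u=0$ almost everywhere, and $u=0$. Proposition 5 gives Assumption 5.

*The order of $a_n$.* Let $\sigma_0=\min\{t\ge0:X_t\in\mathbf K\}$ and $\phi_n(z)=E_z[(1+\sigma_0)\wedge n]$. This function does not depend on $\theta$. Let $q_0$ be the transition density without drift. For $z\notin\mathbf K$ we have $\int q_0(z,z')\phi_n(z')\,dz'\le\phi_n(z)$.

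For $x\in\mathbf K$ and all $z'$,

$$q_\theta(x,z')\le C\int_{\mathbf K'\setminus\mathbf K}q_0(z,z')\,dz.$$

For $z'\in\mathbf K'$ this follows from positivity. Otherwise, $\mathbf K'\setminus\mathbf K$ contains a unit ball whose points are all closer to $z'$ than $x+b_\theta(x)$ is.

Put $\Phi_n=\int_{\mathbf K'\setminus\mathbf K}\phi_n$. The last two inequalities give $E_{\theta,x}(\sigma\wedge n)\le C\Phi_n$ for $x\in\mathbf K$. A cycle contains a bounded expected number of excursions and starts from $\mu$. Hence $E_\theta(T_1\wedge n)\asymp\Phi_n$ for every $\theta$, including $\theta=0$. By Proposition 1(iv), $a_n$ has the same order as for the walk without drift, namely

$$a_n\asymp\sum_{t=1}^nt^{-d/2}.$$

*Assumption 6 and the estimator of $\beta$.* The bounds above are uniform for $\beta$ in a small ball around $\beta^*$, which gives (i). The law of $\lambda_1$ depends on neither $x$ nor $\theta$. It is that of a log-likelihood ratio between Gaussian scale parameters, which gives (ii) if the ball is small enough. The mixed derivative in (iii) vanishes unless $X_{t-1}\in\mathbf K$, and it is then at most $C(1+|U_t|)$.

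Finally, average over $t\le n$ the cosines of the first coordinates of $Y_t-Y_{t-1}$ and of $Y_t-Y_{t-2}$. The drift affects only $O_P(a_n)=O_P(n^{1/2})$ terms. The two averages therefore equal

$$e^{-\beta_1^2/2-\beta_2^2}+O_P(n^{-1/2})\qquad\text{and}\qquad e^{-\beta_1^2-\beta_2^2}+O_P(n^{-1/2}).$$

Solving for $\beta$ gives a root-$n$ consistent estimator.
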